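# Learning Latent Tree Models: Instance-Optimal Sample Complexity and Extremal Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a Gaussian or Ising latent tree from i.i.d. samples of its $d$ leaves is studied one model at a time. Let $K$ be the Kullback–Leibler divergence from the true model to the nearest model on a different tree. Every estimator with error probability at most $\delta$ needs $\Omega(\log(1/\delta)/K)$ samples. It is shown that a polynomial-time estimator needs only $O\big((\log(1/\delta)+\mathrm{polylog}(d+1/K))/K\big)$. This holds for binary trees of every shape, with unequal and arbitrarily weak positive correlations, on either side of the Kesten–Stigum threshold. Correlations between adjacent hidden variables must be bounded away from one for the sample bound, but not for correctness. Up to constants, $K$ is given by a minimum over the edges that can be computed in linear time. When all correlations are equal, the caterpillar is the easiest structure and the balanced tree is the hardest, again up to constants.

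## I. INTRODUCTION

A latent tree model explains the dependence among $d$ observed variables by placing them at the leaves of a tree whose other vertices are hidden. Such models are used in phylogenetics, network tomography and unsupervised learning [1], [2]. The basic statistical task is to recover the tree from samples of the leaves.

Existing guarantees are of two kinds. Distance methods apply to all trees, but their sample size is exponential in the depth, and so polynomial in $d$ for balanced trees. Methods that recursively estimate the hidden variables need only polylogarithmically many samples, but require every edge correlation to exceed the Kesten–Stigum threshold $1/\sqrt2$. Neither kind identifies the number of samples that a *given* model needs.

The natural benchmark is the divergence $K_p$ from the true model $p$ to the nearest model on another tree. It measures the cost of testing $p$ against one known rival. A tester who knows $p$ can combine a great many leaves with exactly the right weights. A learner must discover those weights, possibly from far fewer than $d$ samples, and must exclude $d^{\Theta(d)}$ trees.

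This leaves three questions open. (i) Which features of the model determine $K_p$? (ii) Can an efficient learner meet the benchmark, model by model? (iii) Which structures are easiest and hardest?

### A. Summary of Main Results

We attach a *margin* to each internal edge. It depends only on the correlation of that edge and on how well the four adjoining subtrees predict its endpoints. We show that $K_p$ is the square of the smallest margin, up to constants (Theorem 2).

Our main result is a polynomial-time sequential estimator that errs with probability at most $\delta$ on every model. On the model $p$, its expected sample size is at most
$$C_\lambda\,\frac{\log(1/\delta)+\log^{10}(d+1/K_p)}{K_p}$$
(Theorem 6). Here $\lambda<1$ bounds the correlations between adjacent hidden variables, and $C_\lambda$ is polynomial in $1/(1-\lambda)$. No estimator with the same error guarantee, efficient or not, can use fewer than $\log(1/(2.4\delta))/K_p$ samples on average. Nothing is assumed about the depth or about how weak an edge may be. We then identify the extremal structures (Corollary 8).

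### B. Related Work

Depth-based guarantees go back to Erdős, Steel, Székely and Warnow [3]; see also [1], [4], [5]. They depend on the instance, but through the correlation of a hidden variable with a *single* leaf. This can be polynomially smaller than its correlation with a whole subtree.

For Ising trees above the Kesten–Stigum threshold, $O(\log d)$ samples suffice. This was proved by Mossel [6] for balanced trees and by Daskalakis, Mossel and Roch [7] for general trees with discretized parameters; see also [8], [9]. For Gaussian trees, Mossel, Roch and Sly [10] obtain $O(\log^2d)$. Roch and Sly [11] analyze maximum likelihood for discretized Ising trees, with a logarithmic bound above the threshold and a polynomial bound in general. Polynomial lower bounds below the threshold appear in [6]. These are worst-case results over parameter ranges. Where the logarithmic bounds apply, their power of $\log d$ is smaller than ours. Our bound is within a polylogarithmic factor of the optimum for each model.

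For fully observed trees, the Chow–Liu error exponent is governed by a single exchange of edges [12]. Theorem 2 is a statement of that type for latent trees.

We use several known ideas. Recursive estimation of hidden variables is from [6], and linear estimators with estimated weights are used in [9], [10]. Their connection with electrical capacity is from [13], [14]. Calibration from three correlations is classical [15]. The scheme of proposing an answer and verifying it on fresh data is from sequential testing [16], [17].

### C. Paper Outline

Section II defines the problem. Section III computes $K_p$. Section IV shows how to learn estimators of the hidden variables before the tree is known, and Section V uses them to recover the tree. Section VI treats extremal structures, and Section VII concludes. Longer proofs are in the appendices.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Latent Tree Models

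Let $T$ be a tree with leaves $1,\dots,d$, where $d\ge5$. All other vertices are *hidden* and have degree three. An edge is *internal* if both its ends are hidden. Each edge $e$ carries a correlation $\rho_e\in(0,1)$, and the variables $X_v$ are Markov on $T$.

In the *Gaussian* family the variables are jointly normal, with mean zero and unit variance. In the *Ising* family they are uniform signs, and the ends of $e$ agree with probability $(1+\rho_e)/2$. In both families,
$$\mathbb E[X_uX_v]=\rho(u,v):=\prod_{e\in \mathrm{Path}(u,v)}\rho_e. \tag{1}$$

Fix one family, and let $\mathcal P$ be the set of all its models on $d$ leaves. We write $p$ both for a model and for the law of its leaves, and $T_p$ for its tree. For $\lambda\in[1/2,1)$, let $\mathcal P(\lambda)$ consist of the models with $\rho_e\le\lambda$ on all internal edges. Put
$$f:=1-\lambda^2 .$$
The letters $c,C$ denote positive absolute constants.

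Deleting an edge leaves two components. The leaves of either component form a *clade*, whose *root* is the end of the edge in that component. A clade is *proper* if it has at most $d-2$ leaves. Thus a proper clade is a single leaf or is cut off by an internal edge.

Deleting a hidden vertex $u$ leaves three clades, the *branches* at $u$. Two branches at the same vertex are *siblings*. A *false pair* consists of two disjoint clades that are neither siblings nor complementary. We will use the following fact:
$$T'\ne T\ \Longrightarrow\ \text{some pair of siblings of }T'\text{ is a false pair of }T. \tag{2}$$
To see this, take a minimal clade of $T'$ that is not a clade of $T$, and split it at its root.

### B. Linear Estimation of Hidden Variables

A *statistic* is a nonzero linear combination of leaf variables with nonnegative coefficients. We write $\rho(Z,Z')$ for correlation. By (1), for any statistics $Z,Z'$ and vertex $u$,
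$$\rho(Z,Z')\ge\rho(Z,X_u)\,\rho(X_u,Z'), \tag{3}$$
with equality if all paths between their supports pass through $u$. The same holds with a vertex variable in place of $Z'$. Deleting terms from a statistic cannot increase its variance.

For a set $A$ of leaves, let $r(A,u)$ be the largest correlation of $X_u$ with a linear combination of $X_A$. Let $S=r^2/(1-r^2)$ be the corresponding signal-to-noise ratio. The usual Gaussian recursion has two rules.

- The ratios of sets in different branches at $u$ add.
- Moving $u$ away from $A$, across an edge of correlation $\rho$, multiplies $r$ by $\rho$. Equivalently, it replaces $S$ by
$$\varphi_\rho(S)=\frac{\rho^2S}{1+(1-\rho^2)S}. \tag{4}$$

The recursion also shows that the optimal combination is a statistic. These facts depend only on covariances, so they hold in both families.

Suppose that $Y_1,Y_2$ lie in different branches at $u$, and that $Y_i$ has covariance one and correlation $r_i$ with $X_u$. The variance of $wY_1+(1-w)Y_2$ is
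$$J(w;r_1,r_2)=w^2/r_1^2+(1-w)^2/r_2^2+2w(1-w). \tag{5}$$
The best combination therefore has correlation $G(r_1,r_2):=(\min_{w\in[0,1]}J)^{-1/2}$ with $X_u$. The function $G$ is increasing, and $G(\alpha r_1,\alpha r_2)\ge\alpha G(r_1,r_2)$ for $\alpha\le1$.

Every statistic satisfies $\mathbb Ee^{\theta Z}\le e^{\theta^2\mathrm{Var}(Z)/2}$ for all real $\theta$. In the Ising family, this is Newman's inequality for nonnegative combinations of spins in a zero-field ferromagnet [18]. Bernstein's inequality then gives, for fixed statistics, $n$ samples and $\varepsilon<1/2$,
$$|\hat\rho(Z,Z')-\rho(Z,Z')|\le\varepsilon,\qquad \widehat{\mathrm{Var}}(Z)=\mathrm{Var}(Z)\,e^{\pm\varepsilon} \tag{6}$$
with probability at least $1-Ce^{-cn\varepsilon^2}$. Here $e^{\pm\varepsilon}$ denotes a factor in $[e^{-\varepsilon},e^{\varepsilon}]$.

### C. Problem Statement

A sequential estimator draws samples until a stopping time $N$ and then outputs a tree. For $\delta<1/3$, it is *$\delta$-correct* if, under every model in $\mathcal P$, it outputs a wrong tree with probability at most $\delta$. Define
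$$K_p:=\inf\{D(p\,\|\,q):q\in\mathcal P,\ T_q\ne T_p\}.$$
The standard change-of-measure inequality [19], applied to the event that $T_p$ is output, shows that every $\delta$-correct estimator has
$$\mathbb E_p[N]\ge\frac{\log(1/(2.4\delta))}{K_p}. \tag{7}$$
We seek one efficient estimator that nearly attains (7) for all $p\in\mathcal P(\lambda)$.

## III. COMPUTING THE BENCHMARK

### A. Edge Margins

**Definition 1 (Margin).** Let $e=(u,v)$ be internal. Let $a_1\ge a_2$ be the values $r(\cdot,u)$ of the two branches at $u$ that do not use $e$. Let $b_1\ge b_2$ be the corresponding values at $v$. Set
$$\mu_e:=\min\Big\{a_1a_2,\ b_1b_2,\ \frac{a_1b_2}{\rho_e},\ \frac{a_2b_1}{\rho_e}\Big\},\qquad \mu:=\min_e\mu_e. \tag{8}$$

Two passes of the recursion compute $\mu$ in $O(d)$ operations.

### B. A Test for Siblings

Suppose that $A,B$ are siblings. Let $U,V$ be statistics supported in $A,B$ respectively, and let $U',V'$ be supported outside $A\cup B$. By (3),
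$$\rho(U,U')\rho(V,V')=\rho(U,V')\rho(V,U')\le\rho(U,V)\rho(U',V'). \tag{9}$$

A *pool* is a finite set of statistics. It is *good* if, for each proper clade $A$ with root $u$, some member is supported in $A$ and has correlation at least $r(A,u)/4$ with $X_u$. A pool need not say which member belongs to which clade.

**Definition 2 (Sibling Test).** Fix a pool, a tolerance $\varepsilon$ and estimated correlations $\hat\rho$. Let $A,B$ be disjoint sets of leaves. Consider all nonzero restrictions of pool members: $U$ to $A$, $V$ to $B$, and $U',V'$ to the complement of $A\cup B$. The pair $(A,B)$ is *rejected* if, for some such choice,
$$
\begin{aligned}
(\hat\rho(U,U')-\varepsilon)_+(\hat\rho(V,V')-\varepsilon)_+>\min\big\{&(\hat\rho(U,V)+\varepsilon)(\hat\rho(U',V')+\varepsilon),\\
&(\hat\rho(U,V')+\varepsilon)(\hat\rho(V,U')+\varepsilon)\big\}.
\end{aligned}
$$

**Lemma 1 (Validity and Power).** Suppose that all estimates used by the test are within $\varepsilon$ of their values under $p$. There is an absolute constant $c_0\in(0,1/2)$ such that:

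(a) For any $p\in\mathcal P$ and any pool, siblings are not rejected.

(b) If $p\in\mathcal P(\lambda)$, the pool is good and $\varepsilon\le c_0f\mu$, then every false pair is rejected.

*Proof:* Part (a) follows from (9). Part (b) is proved in Appendix A. ∎

The margins concern single edges. Part (b) shows that they also control pairs of clades that are far apart.

### C. The Nearest Wrong Tree

**Theorem 2 (Local Formula).** For every $p\in\mathcal P(\lambda)$,
$$c\,f^2\mu^2\le K_p\le 256\,\mu^2/f^3 .$$

*Proof:* For the lower bound, take the pool of optimal linear estimators under $p$, and put $\varepsilon=c_0f\mu$. Let $T_q\ne T_p$. By (2), some siblings of $T_q$ form a false pair of $T_p$.

Run the test on this pair with the correlations of $q$ as the estimates. Lemma 1(a), applied to $q$, shows that it is not rejected. By Lemma 1(b), some correlation differs by more than $\varepsilon$ between $p$ and $q$. By (6), the two laws can be distinguished with error probability $1/4$ from $C/\varepsilon^2$ samples. Pinsker's inequality gives $D(p\|q)\ge c\varepsilon^2$.

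The upper bound is proved in Appendix B. ∎

## IV. LEARNING A GOOD POOL

If the tree were known, we could build a good pool by combining the statistics of siblings. But a sibling pair cannot always be recognized when it is first met. A large subtree may attach between its two members and remain undetectable until that subtree has itself been processed.

We therefore postpone every decision about siblings. At this stage we certify only that certain clades are *disjoint*, which can be done without knowing their leaves.

### A. Frames

A *frame* at a hidden vertex $u$ is a pair of statistics $(Y_1,Y_2)$ supported in different branches at $u$. Its *clade* is the union of those two branches. The frame at a leaf $x$ is $(X_x,X_x)$, and its clade is $\{x\}$.

**Lemma 3 (Disjointness Criterion).** Let $p\in\mathcal P(\lambda)$. Let $(Y_1,Y_2)$ at $u$ and $(Y_1',Y_2')$ at $u'$ be frames with disjoint supports, and put
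$$R_{ij}=\frac{\rho(Y_i,Y'_j)}{\rho(Y_i,X_u)\,\rho(Y'_j,X_{u'})}.$$
If their clades are disjoint, the four ratios are equal. Otherwise $\max R_{ij}\ge\lambda^{-2}\min R_{ij}$.

*Proof:* Suppose first that $u\neq u'$. Say that $Y_i$ *points* if $u$ is hidden and the path from $u$ to $u'$ enters the branch of $Y_i$. Define this symmetrically for $Y_j'$. Each frame has a component that does not point. The clades are disjoint exactly when no component points.

If neither $Y_i$ nor $Y'_j$ points, then $R_{ij}=\rho(u,u')$ by (3). Suppose that $Y_i$ points and $Y'_j$ does not. For every $x$ in the support of $Y_i$, the paths from $u$ to $x$ and to $u'$ share their first edge $e$. Hence
$$\rho(x,u')\ge\rho(x,u)\rho(u,u')/\rho_e^2 .$$
The edge $e$ is internal, since otherwise $x=u'$ would lie in both supports. Thus $R_{ij}\ge\rho(u,u')/\lambda^2$.

If $u=u'$, this vertex is hidden and the frames share a branch. That branch has at least two leaves, so its first edge is internal and the corresponding ratio is at least $\lambda^{-2}$. Components in different branches have ratio one. ∎

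### B. The Procedure

Given a guess $\mu_0\in(0,1)$ for the margin, set
$$t=\Big\lceil \frac1f\log\frac{4d}{f\mu_0}\Big\rceil,\qquad L=4t,\qquad \eta=\frac1{20L},\qquad \kappa=\frac{\mu_0}{8L^3}. \tag{10}$$

We keep a table, initially empty, indexed by ordered triples of distinct leaves. The entry at $(x,y,z)$ consists of a statistic $Y$ and a score $\hat r$. The statistic is meant to estimate the variable at the median of $x,y,z$ from the branch containing $x$. The score estimates their correlation.

The *available frames* are the following.

- Each leaf $x$ gives its frame, with both scores equal to one. Its label is $x$ and its *summary* is $Z_F=X_x$.
- Nonempty entries $(Y_1,\hat r_1)$ at $(x,y,z)$ and $(Y_2,\hat r_2)$ at $(y,x,z)$ give a frame $F$ with label $x$. Its summary is $Z_F=wY_1/\hat r_1+(1-w)Y_2/\hat r_2$, where $w\in[0,1]$ minimizes $J(w;\hat r_1,\hat r_2)$.

Repeat the following steps $t$ times.

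1. Draw $C(\eta\kappa)^{-2}\log(dt)$ fresh samples. Estimate all variances and correlations of the components and summaries of available frames.
2. Declare two frames *matched* if three conditions hold:
   - their supports are disjoint;
   - $\hat\rho(Z_F,Z_{F'})$ and the four numbers $\hat\rho(Y_i,Y'_j)$ are at least $\kappa$;
   - the four ratios $\hat\rho(Y_i,Y_j')/(\hat r_i\hat r'_j)$ lie within a factor $1/\lambda$ of one another.
3. For each ordered triple of pairwise matched frames $F,F',F''$ with distinct labels $x,y,z$, propose an entry at $(x,y,z)$. Its statistic is $Z_F$, scaled to unit sample variance, and its score is
$$\hat r=\left(\frac{\hat\rho(Z_F,Z_{F'})\,\hat\rho(Z_F,Z_{F''})}{\hat\rho(Z_{F'},Z_{F''})}\right)^{1/2}. \tag{11}$$
4. At each index, keep whichever of the old entry and the proposals has the largest score.

Output the pool of all final summaries. It has $O(d^3)$ members, and the procedure uses at most $CL^{10}/\mu_0^2$ samples.

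### C. Why Few Rounds Suffice

A clade can have height of order $d$, and some of its branches can be too weak to match. The next lemma shows that most of its signal is carried by a subset with neither defect.

Let $\Lambda$ be a subset of a clade. Orient the subtree spanned by $\Lambda$ away from the root of the clade, and suppress vertices with only one child. For a node $v$ of the resulting tree, let $\Lambda_v$ be the part of $\Lambda$ below $v$. Call $\Lambda$ a *skeleton* if every branching node $v$ and each of its children $v'$ satisfy
$$S(\Lambda_{v'},v)\ge\frac1L\max\{\mu_0,\ S(\Lambda_v,v)\}. \tag{12}$$

**Lemma 4 (Pruning).** Let $p\in\mathcal P(\lambda)$ and $\mu_0\le\mu$. Every proper clade $A$, with root $u$, contains a skeleton of height at most $t$ with $r^2(\Lambda,u)\ge r^2(A,u)/2$.

*Proof:* See Appendix C. ∎

**Proposition 5 (A Good Pool).** If $p\in\mathcal P(\lambda)$ and $\mu_0\le\mu$, the procedure outputs a good pool with probability at least $31/32$.

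*Proof:* (*Sketch*) Lemma 3 ensures that every entry lies in its intended branch. Each round advances one level up every skeleton, losing a factor of at most $e^{20\eta}$ in correlation. Appendix D gives the full proof. ∎

## V. AN INSTANCE-OPTIMAL ESTIMATOR

The estimator takes $\delta$ and the tuning parameter $\lambda$ as inputs. In stage $k=1,2,\dots$, it sets $\mu_0=2^{-k}$ and $\varepsilon=c_0f\mu_0$, and performs three steps on fresh data.

1. **Learn** a pool by the procedure of Section IV.
2. **Assemble** a tree. Draw $C\varepsilon^{-2}\log d$ samples and start from the partition into single leaves. While more than three sets remain, merge any pair that the sibling test does not reject. If there is none, abandon the stage. Joining the last three sets gives a tree $\widehat T$.
3. **Verify** the tree. Draw $C\varepsilon^{-2}\log(dk/\delta)$ samples. If every false pair of $\widehat T$ is rejected, stop and output $\widehat T$.

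**Theorem 6 (Instance-Optimal Recovery).** In both families, this estimator is $\delta$-correct and runs in time polynomial in $d$ and $N$. For every $p\in\mathcal P(\lambda)$,
$$\mathbb E_p[N]\le\frac{C}{\mu^2}\left[\frac{\log(1/\delta)}{f^2}+\frac1{f^{10}}\log^{10}\frac{4d}{f\mu}\right]\le C_\lambda\,\frac{\log(1/\delta)+\log^{10}(d+1/K_p)}{K_p}, \tag{13}$$
where $C_\lambda$ is polynomial in $1/f$.

*Proof:* Let $p\in\mathcal P$ be arbitrary, and condition on everything before Step 3 of stage $k$. The pool consists of statistics, however badly it was learned, and Step 3 uses polynomially many fixed correlations. By (6), all are accurate to $\varepsilon$ except with probability $\delta/(16k^2)$.

If $\widehat T\ne T_p$, then by (2) some false pair of $\widehat T$ is a sibling pair of $T_p$. When the estimates are accurate, Lemma 1(a) shows that this pair is not rejected. Summing over $k$ proves $\delta$-correctness.

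Now let $p\in\mathcal P(\lambda)$ and $k\ge k_0:=\lceil\log_2(1/\mu)\rceil$. The pool is good with probability at least $31/32$. With conditional probability at least $31/32$, the estimates of Step 2 are accurate for all pairs of clades of $T_p$. This union bound runs over a family fixed before that step.

On these events, Lemma 1 shows inductively that only true siblings are merged. A partition into at least four clades always contains two siblings, so the stage is not abandoned and $\widehat T=T_p$. Step 3 then accepts whenever its estimates are accurate. Hence each stage $k\ge k_0$, if reached, stops with probability at least $7/8$.

Stage $k$ uses at most
$$n_k=C4^k\big[f^{-2}\log(1/\delta)+f^{-10}(k+\log(4d/f))^{10}\big]$$
samples. We have $\sum_{k\le k_0}n_k\le 2n_{k_0}$ and $n_{k_0+j}\le4^j(1+j)^{10}n_{k_0}$. Stage $k_0+j$ is reached with probability at most $8^{-j}$, so $\mathbb E_p[N]\le Cn_{k_0}$. This gives the first inequality in (13), and Theorem 2 gives the second.

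Finally, every step enumerates only polynomially many frames, sets and statistics. ∎

By (7), the estimator is optimal on each model of $\mathcal P(\lambda)$ up to a polylogarithmic factor. It is optimal up to a factor depending only on $\lambda$ once $\log(1/\delta)\ge\log^{10}(d+1/K_p)$. A wrong choice of $\lambda$ can cost samples, but it cannot invalidate the error guarantee.

## VI. EXTREMAL STRUCTURES

Let $s$ be the minimum of $r^2(A,u)$ over proper clades $A$ with root $u$. When no edge is very weak, this single number determines the difficulty of the model.

**Corollary 7 (The Weakest Clade).** If $p\in\mathcal P(\lambda)$ and every $\rho_e\ge\rho_{\min}$, then $\rho_{\min}^2s\le\mu\le s$. Hence $K_p\asymp s^2$, with constants depending only on $\rho_{\min}$ and $\lambda$.

*Proof:* Each $a_i$ and $b_i$ in (8) is at least $\rho_{\min}\sqrt s$. The clade attaining $s$ is cut off by an internal edge, and each of its two branches has $r^2\le s$ at its root. ∎

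**Corollary 8 (Easiest and Hardest Trees).** Let every edge have correlation $\rho$, and put $\gamma=\log_2(1/(2\rho^2))$. Let $\psi(d)$ be $1$, $\log d$ or $d^\gamma$ according as $\gamma<0$, $\gamma=0$ or $\gamma>0$. With constants depending only on $\rho$,
$$\psi(d)^{-2}\lesssim K_p\lesssim1 .$$
The caterpillar attains the upper bound. When $d$ is a power of two, two complete binary trees of equal height joined at their roots attain the lower bound.

*Proof:* Write $\nu=1/r^2$ for a clade at its root, and $\nu_1,\nu_2$ for its two subclades. By (5),
$$\nu\le\rho^{-2}\frac{\nu_1\nu_2}{\nu_1+\nu_2}+\frac12\le2^\gamma\sqrt{\nu_1\nu_2}+\frac12,$$
with equality if $\nu_1=\nu_2$. Define
$$\Phi(m)=m^\gamma+\frac{m^\gamma-1}{2(2^\gamma-1)},$$
interpreted as $1+\frac12\log_2m$ when $\gamma=0$. This function is increasing and log-concave on $[1,\infty)$. It satisfies $\Phi(1)=1$ and $\Phi(2m)=2^\gamma\Phi(m)+1/2$.

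By induction, a clade with $m$ leaves has $\nu\le\Phi(m)$, with equality for a complete tree. Also $\Phi(d)\asymp\psi(d)$. In a caterpillar, every hidden vertex is adjacent to a leaf, which gives $s\ge\rho^2$. Now apply Corollary 7. ∎

Two examples show the size of the improvement. On the balanced tree with $\gamma>0$, single leaves on opposite sides of the center have correlation of order $d^{-\gamma-1}$. A quartet test on such leaves needs order $d^{2\gamma+2}$ samples, whereas Theorem 6 uses $\widetilde O(d^{2\gamma})$.

Next, let the levels of the balanced tree alternate between correlations $0.95$ and $0.6$. The Kesten–Stigum results do not apply, and the depth-based bounds are polynomial in $d$. Since $4(0.95\cdot0.6)^2>1$, the recursion for $\nu$ stays bounded, and Theorem 6 uses polylogarithmically many samples.

## VII. CONCLUSION

For Gaussian and Ising latent trees, finding the structure costs little more than testing the true model against its closest rival. That cost is determined by the smallest edge margin.

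Two refinements remain open. We have not optimized the power of the logarithm in (13). We also do not know whether the polynomial dependence on $1/(1-\lambda)$ can be removed, which would extend instance optimality to trees with nearly deterministic internal edges.

## APPENDIX A: PROOF OF LEMMA 1(b)

In this appendix, $\asymp$ and $\lesssim$ hide absolute constants. Write $P=\rho(U,U')$ and $Q=\rho(V,V')$. Let $x,y$ be the two correlations in one of the matchings of $\{U,U'\}$ with $\{V,V'\}$. It suffices to find statistics and a matching with
$$xy\le\lambda^2PQ,\qquad \frac1P+\frac1Q+\frac{x}{PQ}+\frac{y}{PQ}\lesssim\frac1\mu. \tag{14}$$
Indeed, for small enough $c_0$, (14) gives $P,Q>2\varepsilon$ and $PQ-xy>2\varepsilon(P+Q+x+y)$. Thus $(P-2\varepsilon)(Q-2\varepsilon)>(x+2\varepsilon)(y+2\varepsilon)$, which forces rejection.

Let $(A,B)$ be a false pair. Then $A$ and $B$ are branches at distinct hidden vertices $u$ and $v$, and the path from $u$ to $v$ enters neither clade. Let $A'$ and $B'$ be the other branches off this path at $u$ and $v$.

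Let $a_1\ge a_2$ be the $r$-values of $A,A'$ at $u$, in some order. Let $b_1\ge b_2$ be those of $B,B'$ at $v$. By symmetry, assume $a_1\ge b_1$. Put $\rho=\rho(u,v)$, and let $(u,u_1)$ be the first edge of the path, with correlation $\rho_1$. Thus $\rho\le\rho_1\le\lambda$.

Let $W$ be the branch at $u$ that contains $B$, and put $g=r(W,u_1)$. Applying (8) to the first and last edges of the path gives
$$a_1a_2\ge\mu,\qquad b_1b_2\ge\mu,\qquad a_2g\ge\rho_1\mu. \tag{15}$$
Let $U,U',V$ be the members of the good pool for $A,A',B$. Then $P\asymp a_1a_2\ge\mu$.

*Case 1: $a_2b_1\ge\rho\mu/8$.* Let $V'$ be the member for $B'$. Then $Q\asymp b_1b_2\ge\mu$. Match the stronger branch at each end with the weaker branch at the other. This gives $x\asymp\rho a_1b_2$, $y\asymp\rho a_2b_1$ and $xy=\rho^2PQ$. Moreover,
$$\frac{x}{PQ}\asymp\frac{\rho}{a_2b_1}\le\frac8\mu,\qquad\frac y{PQ}\asymp\frac\rho{a_1b_2}\le\frac1{b_1b_2}\le\frac1\mu .$$

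*Case 2: $a_2b_1<\rho\mu/8$.* By (15), $g>8b_1$. Scale the pool member for $W$ to unit variance. Its covariance with $X_{u_1}$ is at least $g/4$. Its restriction to $B$ has variance at most one, and so contributes at most $b_1<g/8$ to this covariance. Its restriction $V'$ to $W\setminus B$ therefore has
$$g/8\le g':=\rho(V',X_{u_1})\le g .$$

Put $\beta=\rho(V,X_{u_1})\gtrsim\rho b_2/\rho_1$. By (3), $Q\ge\beta g'$. Match $V$ with the stronger branch at $u$ and $V'$ with the weaker one. Then $x\asymp\rho_1a_1\beta$, $y\asymp\rho_1a_2g$ and $xy=\rho_1^2P\beta g'\le\lambda^2PQ$. By (15) and the case assumption,
$$\frac1Q\lesssim\frac{\rho_1}{\rho b_2g}\le\frac{a_2}{\rho b_2\mu}\le\frac1{b_1b_2}\le\frac1\mu,\qquad \frac x{PQ}\lesssim\frac{\rho_1}{a_2g}\le\frac1\mu,$$
$$\frac y{PQ}\lesssim\frac{\rho_1}{a_1\beta}\lesssim\frac1{\rho a_1b_2}\le\frac{\mu}{a_1a_2b_1b_2}\le\frac1\mu .$$
This proves (14) in both cases. ∎

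## APPENDIX B: PROOF OF THE UPPER BOUND IN THEOREM 2

Let $e=(u,v)$ attain $\mu$, and put $\rho=\rho_e$. Let $A_1,A_2,B_1,B_2$ be the adjoining branches, with values $a_1,a_2,b_1,b_2$.

We construct a model $q$ in which an internal edge has correlation one, while all edges at leaves keep correlations below one. Contracting that edge and resolving the resulting vertex differently shows that $q$ is a limit of models with other trees. The law $q$ is nondegenerate, so continuity gives $K_p\le D(p\|q)$. Up to symmetry, there are two cases.

**(i) $a_1a_2\le2\mu$.** Set the correlation of $e$ to one, and multiply the correlations of the other two edges at $u$ by $\rho$.

**(ii) $a_1a_2>2\mu$, $b_1b_2>2\mu$ and $\mu=a_2b_1/\rho$.** Here $b_2\le b_1<1/2$ and $a_2<\rho/2$. Let $\rho'$ be the correlation of the edge from $u$ to $A_2$, and put $\sigma=\max\{\rho,\rho'\}$. Divide $\rho$ and $\rho'$ by $\sigma$, and multiply the correlation of the edge to $A_1$ by $\sigma$. If $A_2$ is a leaf, then $\rho'=a_2<\rho$. Hence only internal edges reach correlation one, and $\sigma\le\lambda$.

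*Gaussian family.* First note that $K_p\le1/f$. Indeed, making the two sides of $e$ independent costs at most $I(X_u;X_v)\le\frac12\log(1/f)$ in divergence. One side has at least three leaves, so the sides can be rejoined elsewhere by an arbitrarily weak edge. This proves the claim when $\mu>\sqrt f/16$. Assume now that $\mu\le\sqrt f/16$.

Let $Z_A$ be the unit-variance optimal statistic of a clade $A$. The residual of $X_A$ after regression on $Z_A$ is independent of $Z_A$, of the root of $A$, and of all leaves outside $A$. The four residuals have the same laws under $p$ and $q$. Thus $D(p\|q)$ equals the divergence between the laws of $(Z_{A_1},Z_{A_2},Z_{B_1},Z_{B_2})$.

Let their covariance matrices be $\Sigma$ and $\Sigma+\Delta$. Put $\Theta=\Sigma^{-1}$ and $h=\|\Theta^{1/2}\Delta\Theta^{1/2}\|_F$. The Gaussian divergence formula gives $D(p\|q)\le h^2$ when $h\le1/2$. Also,
$$h\le2\sum_{i<j}|\Delta_{ij}|\sqrt{\Theta_{ii}\Theta_{jj}}.$$
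Here $1/\Theta_{ii}$ is the variance of coordinate $i$ given the others. It is at least $1-r^2$ for a branch of value $r$.

In case (i), only the $(A_1,A_2)$ entry changes, by at most $2\mu$. Since $a_2^2\le2\mu\le1/2$, we have $\Theta_{A_2A_2}\le2$. Moreover,
$$1/\Theta_{A_1A_1}\ge\mathrm{Var}(X_u\mid Z_{A_2},X_v)\ge(2+\lambda^2/f)^{-1}\ge f/2 .$$

In case (ii), only the two entries $(A_2,B_j)$ change. Each increases from $\rho a_2b_j$ to $\rho a_2b_j/\sigma^2\le\mu$. The three relevant diagonal entries of $\Theta$ are at most $4/3$.

In both cases $h\le8\mu/\sqrt f\le1/2$, so $K_p\le64\mu^2/f$.

*Ising family.* For a branch $A$ at $u$, put $M=\mathbb E[X_u\mid X_A]$. We need the known comparison (see [13], [14])
$$\mathbb E[M^2]\le2r^2(A,u), \tag{16}$$
whose derivation we recall. Crossing an edge multiplies the second moment of a conditional mean by $\rho_e^2$. At a branching vertex, conditional means $M',M''$ combine to $M=(M'+M'')/(1+M'M'')$. Writing $\mathbb E_0$ for expectation under the product of the marginals, sign symmetry gives
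$$1-\mathbb E[M^2]=\mathbb E_0\frac{(1-M'^2)(1-M''^2)}{1+M'M''}\ge(1-\mathbb E[M'^2])(1-\mathbb E[M''^2]).$$
By induction, $\mathbb E[M^2]$ is at most the probability that $u$ is connected to $A$ when edges are kept independently with probabilities $\rho_e^2$.

Lyons' theorem [14] bounds this probability by
$$2\Big/\min_\pi\sum_{x,y\in A}\frac{\pi_x\pi_y}{\rho(u,x\wedge y)^2},$$
where $\pi$ ranges over probability vectors and $x\wedge y$ is the last common vertex of the paths from $u$. The sum is the variance of $\sum_x\pi_xX_x/\rho(u,x)$, so its minimum is $1/r^2(A,u)$. This proves (16).

Let $M_1,\dots,M_4$ be the conditional means for $A_1,A_2,B_1,B_2$. Relative to the product of the four marginals, under which the $M_i$ are independent and symmetric, $p$ has density
$$H_p=(1+M_1M_2)(1+M_3M_4)+\rho(M_1+M_2)(M_3+M_4).$$
This is the average of $(1+M_1X_u)(1+M_2X_u)(1+M_3X_v)(1+M_4X_v)$ over $X_u,X_v$. The density $H_q$ has the same form with the modified parameters. We use $D(p\|q)\le\mathbb E_0[(H_p-H_q)^2/H_q]$.

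In case (i), $H_p-H_q=(1-\rho^2)M_1M_2(1+M_3M_4)$ and $H_q\ge(1-\rho)^2(1+M_3M_4)$. By (16), $D(p\|q)\le16a_1^2a_2^2\le64\mu^2$.

In case (ii), $|H_p-H_q|\le|M_2(M_3+M_4)|/\rho$. Each of $|\sigma M_1|,|M_3|,|M_4|$ is at most $\lambda$; when $B_j$ is a leaf, this follows from $b_j<1/2$. Thus three factors in the average defining $H_q$ are at least $1-\lambda$, and the fourth has mean one. Hence $H_q\ge(f/2)^3$, and (16) gives
$$D(p\|q)\le\frac{8}{f^3}\cdot\frac{8a_2^2b_1^2}{\rho^2}=\frac{64\mu^2}{f^3}.\qquad ∎$$

## APPENDIX C: PROOF OF LEMMA 4

A single leaf is a skeleton. For a larger proper clade $A$, write $S_A$ for its ratio at its root. By (8), one of its two branches has $r^2\ge\mu$, so $S_A\ge\mu\ge\mu_0$.

We show by induction on $k\le t$ that $A$ contains a possibly empty skeleton, of height at most $k$, whose ratio at the root is at least
$$(1-k/L)S_A-|A|\lambda^{2k}/f. \tag{17}$$

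Let $A_1,A_2$ be the two subclades, attached by edges of correlations $\rho_1,\rho_2$. If $A_i$ is a leaf, keep it; nothing is lost. Otherwise $\rho_i\le\lambda$, and the full contribution of $A_i$ to $S_A$ is $\varphi_{\rho_i}(S_{A_i})\le\lambda^2/f$. When $k=1$, discard this contribution.

When $k>1$, use the skeleton of $A_i$ given by the induction, with ratio $S_i'\le S_{A_i}$. The map (4) is concave, vanishes at zero and has slope at most $\lambda^2$. Hence
$$\varphi_{\rho_i}(S_i')\ge\frac{S_i'}{S_{A_i}}\varphi_{\rho_i}(S_{A_i})\ge\Big(1-\frac{k-1}L\Big)\varphi_{\rho_i}(S_{A_i})-\frac{|A_i|\lambda^{2k}}f .$$

Take the union of the two parts. If (12) fails at the root, discard the weaker part. This loses at most $S_A/L$ and leaves a skeleton, proving (17).

At $k=t$, we have $t/L=1/4$ and $d\lambda^{2t}/f\le de^{-ft}/f\le\mu_0/4$. The ratio is therefore at least $S_A/2$. Since $r^2=S/(1+S)$, the lemma follows. ∎

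## APPENDIX D: PROOF OF PROPOSITION 5

The $O(d^3)$ statistics examined in a round are determined by earlier rounds. By (6), with probability at least $31/32$, every estimated correlation is accurate to $\eta\kappa$ and every estimated variance to a factor $e^{\pm\eta}$. We work on this event. An estimated correlation of at least $\kappa$ is then correct to a factor $e^{\pm2\eta}$.

*Step 1: Every entry is valid.* Let $m$ be the median of $x,y,z$. Call the entry $(Y,\hat r)$ at $(x,y,z)$ *valid* if $Y$ is supported in the branch at $m$ containing $x$, and
$$\mathrm{Var}(Y)=e^{\pm\eta},\qquad \hat r=\rho(Y,X_m)e^{\pm3\eta}.$$

Assume that all current entries are valid. Then each available frame is a frame, and its clade contains its label. If two frames meet the first two conditions for matching, the ratios of Lemma 3 are estimated to a factor $e^{\pm8\eta}$. Since $L\ge4/f$, we have $16\eta<f/2\le\log(1/\lambda)$. So these frames are matched exactly when their clades are disjoint.

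Three disjoint clades containing $x,y,z$ lie in different branches at $m$. Equality in (3) then shows that (11) equals $\rho(Z_F,X_m)e^{\pm3\eta}$. Hence every proposal is valid, which completes the induction.

Scores never decrease. Thus, once a statistic has been proposed at an index, the entry there always has at least $e^{-6\eta}$ times its correlation with $X_m$.

*Step 2: Summaries lose little.* Consider an available frame at a hidden vertex $u$, whose components have correlations $r_1,r_2$ with $X_u$. Each $Y_i/\hat r_i$ has covariance $e^{\pm4\eta}$ with $X_u$. The functions $J(\cdot;\hat r_1,\hat r_2)$ and $J(\cdot;r_1,r_2)$ agree to a factor $e^{\pm6\eta}$. Therefore $\mathrm{Cov}(Z_F,X_u)\ge e^{-4\eta}$ and $\mathrm{Var}(Z_F)\le e^{20\eta}/G(r_1,r_2)^2$. It follows that
$$\rho(Z_F,X_u)\ge e^{-14\eta}G(r_1,r_2). \tag{18}$$

*Step 3: The table follows every skeleton.* Fix a skeleton of height at most $t$, and let $v$ be a branching node of height $h$. We claim that, after $h-1$ rounds and at all later times, each child $v'$ of $v$ has an available frame with the following properties. Its clade consists of all leaves of $T_p$ below $v'$. If $v'$ has children $v_1',v_2'$, its components satisfy
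$$\rho(Y_i,X_{v'})\ge e^{-20\eta(h-1)}\,r(\Lambda_{v_i'},v'). \tag{19}$$

The claim is immediate when $v'$ is a leaf, and hence for $h=1$. Otherwise, induction supplies frames $F,F'$ at the two children of $v'$ after $h-2$ rounds. Let $v''$ be the other child of $v$. If $v''$ is a leaf, let $F''$ be its frame. If not, let $F''$ be the frame supplied at either child of $v''$. The three clades are disjoint.

We check that these frames are matched. By (12), each child of $v$ has $r^2\ge\mu_0/(2L)$ at $v$. Each further generation reduces $r^2$ at $v$ by a factor of at most $L$. The components of $F,F',F''$ correspond to nodes at most three generations below $v$. Since $e^{-20\eta t}=e^{-1/4}>1/\sqrt2$, each component $Y$ satisfies
$$\rho(Y,X_v)^2\ge\frac{\mu_0}{4L^3}=2\kappa .$$
The same bound holds for their nonnegative combinations, and so for the summaries. By (3), all correlations needed for matching are at least $2\kappa$, and their estimates are at least $\kappa$. By Step 1, the three frames are pairwise matched in round $h-1$.

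Their labels have median $v'$. The triples $(F,F',F'')$ and $(F',F,F'')$ therefore propose the two components of a frame at $v'$. By (18) and the scaling inequality for $G$, forming a summary costs a factor $e^{-14\eta}$. Selection by score costs a further $e^{-6\eta}$. This proves (19).

*Step 4: The pool is good.* Let $A$ be a proper clade with root $u$, and take its skeleton from Lemma 4. If the skeleton is a single leaf, that leaf is the required pool member.

Otherwise, one child of its top node carries at least half of its signal-to-noise ratio there. That child has $r^2\ge r^2(A,u)/4$ at $u$. By Step 3 and (18), the summary of its frame is supported in $A$ and has correlation at least
$$e^{-20\eta t}\,r(A,u)/2\ge r(A,u)/4$$
with $X_u$. ∎
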